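\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\wK}{\widetilde K}

\title{\Large\bf Exact Optimality of Approximated Censored Markov Chains\\
and the Depth It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among approximations of a stationary distribution that are supported on a given
finite set, the censored Markov chain has the least $\ell_1$ error. For chains
of $M/G/1$ type, Bu and Zhao cut the series for the censored matrix at a depth
$M$ and renormalized its rows. They showed that the resulting matrix, the RA-CM,
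is optimal in the limit $M\to\infty$, and left the $GI/G/1$ type open.

In the first part of this paper, we show that no limit and no block structure
are needed. For every irreducible positive recurrent chain, the RA-CM attains
the least error \emph{exactly} when $M\ge\kappa-2$, where $\kappa$ is the largest
commute time between two states of the finite set. Here $\kappa-2$ cannot be
replaced by $\kappa-5$. For chains of $GI/G/1$ type truncated at level $N$, under
standard irreducibility, aperiodicity and drift assumptions, a depth of order $N$
suffices under a Cram\'er condition. A depth of order $N^{2-1/\nu}$ suffices when
the upward jumps have tails of order $k^{-\nu}$, $\nu>1$.

In the second part, we find the least sufficient depth for chains of $M/G/1$
type, under the same assumptions and an explicit nondegeneracy condition. In the
Cram\'er case it is $(\theta N-\frac32\log N)/\gamma+O(1)$, where $\theta$ and
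$\gamma$ are the decay rates of the stationary distribution and of the busy
period. For smooth power tails it has order $N^{\nu-1}$ if $\nu\le2$ and
$N^{2-2/\nu}$ if $\nu\ge2$, with an explicit constant when $\nu\ne2$.
\end{abstract}

\section{Introduction}

The stationary distribution $\pi$ of an infinite-state Markov chain is seldom
known in closed form. One usually restricts the transition matrix to a finite set
$E$, augments it to a stochastic matrix, and solves the finite chain, for example
by the GTH algorithm~\cite{GTH}. Zhao and Liu~\cite{ZL} proved that the censored
chain is a best augmentation in the $\ell_1$ norm. Its error is $2\pi(E^c)$.
However, the censored matrix is an infinite series, with one term for each
possible duration of an excursion outside $E$.

For chains of $M/G/1$ type, Bu and Zhao~\cite{BZ} kept the terms of order at most
$M$ and rescaled them row by row. They called the result the renormalized
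approximated censored matrix (RA-CM). We call $M$ its \emph{depth}. Their main
theorem says that, for a fixed truncation level, the stationary distribution of
the RA-CM converges to that of the censored chain as $M\to\infty$, so that it is
asymptotically optimal. They expected the same for the $GI/M/1$ type, and left
open the $GI/G/1$ type, which has no skip-free property.

Much is known about other truncations. Infanger, Glynn and Liu~\cite{IGL} gave
conditions for the convergence of general augmentations. Infanger and
Glynn~\cite{IG} obtained computable error bounds for a scheme that also
normalizes the rows of an approximation to a censored matrix. Masuyama, Katsumata
and Kimura~\cite{MKK} derived a convergence formula for finite-level chains of
$M/G/1$ type. These works bound the error or describe its limit. We ask when the
error is \emph{equal} to its minimum.

The paper has two parts. The first gives sufficient depths for general chains,
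and the second gives sharp depths for the $M/G/1$ type. The contributions are as
follows.
\begin{description}
\item[1.] In the first part (Sections~\ref{sec:general} and~\ref{sec:GIG1}):
\begin{description}
\item[(a)] For every irreducible positive recurrent chain and every finite $E$,
the error of the RA-CM is at most $\max\{1,\kappa/(M+2)\}$ times the least
possible error, where $\kappa$ is the largest commute time between states of $E$
(Theorem~\ref{thm:general}). Thus asymptotic optimality improves to exact
optimality at a finite depth.
\item[(b)] A stopping rule certifies exact optimality from computed quantities
alone, and always terminates (Theorem~\ref{thm:stop}).
\item[(c)] For the $GI/G/1$ type, which includes the $GI/M/1$ type, a best
augmentation can be built from a finite corner of the transition matrix. Under
assumption (A) of Section~\ref{sec:GIG1}, the depth $\theta N/\gamma+O(1)$
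suffices at truncation level $N$ under a Cram\'er condition, and the depth
$O(N^{2-1/\nu})$ suffices for upward jumps with tails of order $k^{-\nu}$
(Theorem~\ref{thm:GIG1}).
\end{description}
\item[2.] In the second part (Sections~\ref{sec:MG1} and~\ref{sec:example}), for
the $M/G/1$ type under (A):
\begin{description}
\item[(d)] Under the Cram\'er condition, the least depth from which the RA-CM is
exactly optimal is at most $(\theta N-\frac32\log N)/\gamma+O(1)$. Equality holds
under a nondegeneracy condition (Theorem~\ref{thm:light}).
\item[(e)] For smooth power tails, this depth is $O(N^{\nu-1})$ if $\nu\le2$ and
$O(N^{2-2/\nu})$ if $\nu\ge2$. The orders are exact under a nondegeneracy
condition, and we find the leading constant for $\nu\neq2$
(Theorem~\ref{thm:heavy}).
\item[(f)] A three-phase queue satisfies the nondegeneracy conditions. It also
shows that other ways of restoring the missing mass can need the larger order
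$N^{2-1/\nu}$ (Section~\ref{sec:example}).
\end{description}
\end{description}

Section~\ref{sec:general} treats arbitrary chains and Section~\ref{sec:GIG1} the
$GI/G/1$ type. Section~\ref{sec:MG1} contains the sharp results,
Section~\ref{sec:example} the example, and Section~\ref{sec:final} some closing
comments.

\section{Censored and approximated censored matrices}\label{sec:general}

Throughout, $P$ is an irreducible positive recurrent transition matrix on a
countable set $S$, with stationary distribution $\pi$. We write $\one$ for a
column of ones, and $\|\cdot\|$ for the sum of the absolute values of the entries
of a vector or a finite matrix. Let $E$ be a finite nonempty proper subset of
$S$, put $\bar\pi=\pi(E^c)$, and partition $P$ according to $E$ and $E^c$:
\[
P=\begin{pmatrix}T&U\\ D&Q\end{pmatrix}.
\]
The censored matrix $K=T+U\sum_{j\ge0}Q^jD$ is stochastic and irreducible, and
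the restriction $\pi_E$ of $\pi$ is invariant for it. Moreover
(see~\cite{KSK}),
\begin{equation}\label{eq:lastexit}
\pi_{E^c}=\pi_EU\sum_{j\ge0}Q^j .
\end{equation}
Any probability vector $\mu$ on $E$, extended by zero, satisfies
\begin{equation}\label{eq:error}
\|\mu-\pi\|=2\bar\pi+2\sum_{y\in E}(\pi(y)-\mu(y))^+ .
\end{equation}
So the least error is $2\bar\pi$, and it is attained if and only if $\mu\ge\pi$
on $E$.

\begin{definition}[Completions and the RA-CM]
Let $T\le K'\le K$. A \emph{completion} of $K'$ is a stochastic matrix
$\wK\ge K'$ on $E$. It is \emph{best} if each of its stationary distributions has
error $2\bar\pi$. The approximated censored matrix of depth $M\ge0$ is
\[
K_M=T+U\sum_{j=0}^MQ^jD .
\]
Put $c=U\one$ and $d=\one-K_M\one=UQ^{M+1}\one$. The \emph{RA-CM} is the
completion
\[
\wK_M(x,\cdot)=K_M(x,\cdot)+d(x)\rho_x,\qquad
\rho_x=\frac{(K_M-T)(x,\cdot)}{c(x)-d(x)} .
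\]
If $c(x)=d(x)$, then $\rho_x$ is a fixed probability vector, which for chains in
block form is uniform on the top level. For the $M/G/1$ type this is the matrix
of~\cite{BZ}.
\end{definition}

Let $\sigma_y\ge0$ be the hitting time of $y$. Let $H_o(x,y)$ be the expected
number of visits to $y$ at times $0\le n<\sigma_o$, starting from $x$. For
$o,x,y\in E$ it is the same for $P$ and for $K$. We use the commute time identity
\cite[Chapter 2]{AF}
\begin{equation}\label{eq:commute}
H_o(y,y)/\pi(y)=\EE_y\sigma_o+\EE_o\sigma_y ,
\end{equation}
and denote by $\kappa$ the maximum of \eqref{eq:commute} over $o,y\in E$, for the
chain $P$.

\begin{lemma}[Ratio bound]\label{lem:ratio}
Let $K$ and $\wK$ be any stochastic matrices on $E$ that dominate a nonnegative
matrix $K'$, and put $d'=\one-K'\one$. Suppose that $K$ is irreducible, and
define $H_o$ from $K$. Let $p>0$ and $\tilde p\ge0$ be invariant row vectors of
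$K$ and $\wK$, and put $f=\tilde p/p$ and $w=\tilde p(\wK-K)$. Then
\begin{equation}\label{eq:difference}
\tilde p=f(o)\,p+wH_o\qquad(o\in E),
\end{equation}
and
\[
\min f\ge\Big(1-pd'\,\max_{o,y}\frac{H_o(y,y)}{p(y)}\Big)\max f .
\]
\end{lemma}

\begin{proof}
The vector $\tilde p-f(o)p$ vanishes at $o$, and its product with $I-K$ is $w$.
Solving the equations in the columns other than $o$ gives \eqref{eq:difference}.
Since $K-\wK\le K-K'$, the negative part of $w$ has mass at most
$\tilde pd'\le pd'\max f$. Also $0\le H_o(x,y)\le H_o(y,y)$. Now choose $o$ to
maximize $f$, and divide the $y$th entry of \eqref{eq:difference} by $p(y)$.
\end{proof}

\begin{theorem}[Exact optimality at a finite depth]\label{thm:general}
Let $T\le K'\le K$ and $d'=\one-K'\one$. Every stationary distribution $\mu$ of
every completion of $K'$ satisfies
\begin{equation}\label{eq:main}
\|\mu-\pi\|\le2\max\{\bar\pi,\ \kappa\,\pi_Ed'\}.
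\end{equation}
For $K'=K_M$,
\[
2\bar\pi\le\|\mu-\pi\|\le2\bar\pi\max\Big\{1,\frac{\kappa}{M+2}\Big\}.
\]
In particular, the RA-CM is best for every $M\ge\kappa-2$.
\end{theorem}

\begin{proof}
Put $\varepsilon=\kappa\,\pi_Ed'$. We may assume that $\varepsilon<1$. Apply
Lemma~\ref{lem:ratio} with $p=\pi_E$ and $\tilde p=\mu$. Since
$\max f\ge1/\pi(E)$, we get $\mu\ge(1-\varepsilon)\pi_E/\pi(E)$. The sum in
\eqref{eq:error} is therefore at most
$(\pi(E)-1+\varepsilon)^+=(\varepsilon-\bar\pi)^+$, which proves \eqref{eq:main}.
The numbers $\pi_EUQ^j\one$ are nonincreasing in $j\ge0$, and their sum is
$\bar\pi$ by \eqref{eq:lastexit}. Hence
$\pi_Ed=\pi_EUQ^{M+1}\one\le\bar\pi/(M+2)$.
\end{proof}

\begin{remark}[Sharpness]
Let $E=\{o,y\}$ and $L\ge2$. From $o$, let the chain follow the route
$o\to z\to o$ with probability $1/3$, and the route
$o\to z_1\to\dots\to z_L\to y\to o$ otherwise. Then $\kappa=L+3$. At depth
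$M=L-2=\kappa-5$, the state $o$ is absorbing for the RA-CM, which is therefore
not best.
\end{remark}

The number $\kappa$ depends on the whole chain. The next test uses only $T$ and
the computed matrices.

\begin{theorem}[Stopping rule]\label{thm:stop}
Let $\wK$ be an irreducible completion of $K_M$, with stationary distribution
$\mu$ and largest commute time $\tilde\kappa$. If
\begin{equation}\label{eq:stop}
(1-\tilde\kappa\,\mu d)(1+\mu c)\ge1,
\end{equation}
then $\wK$ is best. For all large $M$, every completion of $K_M$ is irreducible
and satisfies \eqref{eq:stop}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:ratio} with the roles of the two matrices exchanged, so that
$f=\pi_E/\mu$. We have $1=\pi(E)+\bar\pi\ge\pi_E(\one+c)$ by \eqref{eq:lastexit}.
Thus
\[
1\ge(1+\mu c)\min f\ge(1+\mu c)(1-\tilde\kappa\,\mu d)\max f\ge\max f ,
\]
and $\mu\ge\pi$ on $E$. As $M\to\infty$, we have $d\to0$, and all completions
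converge to the irreducible matrix $K$. So they are eventually irreducible,
$\tilde\kappa$ stays bounded, and $\mu c\to\pi_Ec/\pi(E)>0$.
\end{proof}

\begin{remark}
The stopping rule of \cite[Theorem 5.2(c)]{BZ} involves the maximum, over all
states outside $E$, of the probability of not returning within depth $M$. For the
$M/G/1$ type this maximum is $1$ for every $M$, because the level falls by at most
one per step. Theorem~\ref{thm:stop} avoids this quantity.
\end{remark}

We close the section with some notes on sources. Identity \eqref{eq:error} is
elementary, and the link between optimality and domination of $\pi$ is noted by
Kuntz \textit{et al.}~\cite{KTSB}. Formula \eqref{eq:difference} is a standard
difference formula; compare~\cite{MKK}. Lemma~\ref{lem:ratio} is a variant of the
entrywise perturbation bounds of Cho and Meyer~\cite{CM} and of Thiede, Van Koten
and Weare~\cite{TVW}, which use passage times and hitting probabilities.

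\section{Markov chains of $GI/G/1$ type}\label{sec:GIG1}

Let $S=\bigcup_{k\ge0}L_k$, where $L_0$ is finite and
$L_k=\{k\}\times\{1,\dots,r\}$ for $k\ge1$. Write $\pi_k$ for the restriction of
$\pi$ to $L_k$. The blocks of $P$ are $P_{0,l}=B_l$ and $P_{k,l}=A_{l-k}$ for
$k,l\ge1$, where $A=\sum_{k\in\mathbb Z}A_k$ is stochastic. The blocks $P_{k,0}$
carry the remaining mass. Until it hits $L_0$, the chain moves as the \emph{free
walk} $(W_n,J_n)$ on $\mathbb Z\times\{1,\dots,r\}$ with blocks $A_k$. From now
on we assume the following condition, which implies positive recurrence.
\begin{description}
\item[(A)] $P$ is irreducible. The free walk is irreducible and aperiodic. The
sums $\sum|k|A_k$ and $\sum kB_k$ are finite, and
$\delta:=-\varpi\sum kA_k\one>0$, where $\varpi$ is the stationary vector of $A$.
\end{description}
Let $\chi(\vartheta)$ be the spectral radius of $\sum e^{\vartheta k}A_k$. We
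consider two kinds of tails.
\begin{description}
\item[(L)] (Cram\'er condition.) There are $\theta_1>\theta>0$ such that
$\chi(\theta)=1$, and $\sum e^{\theta_1k}A_k$ and $\sum e^{\theta_1k}B_k$ are
finite.
\item[(P)] For some $\nu>1$, $\sum_{j\ge k}(\|A_j\|+\|B_j\|)\asymp k^{-\nu}$ as
$k\to\infty$.
\end{description}
Under (L), the convex function $\chi$ has its minimum at some
$\theta_0\in(0,\theta)$. We define $\gamma>0$ by $\chi(\theta_0)=e^{-\gamma}$.
The walk \emph{tilted} at $\vartheta$ has transition probabilities
$e^{\vartheta k}A_k(\alpha,\beta)h_\beta/(\chi(\vartheta)h_\alpha)$, where $h$ is
the right Perron vector of $\sum e^{\vartheta k}A_k$. Its drift is
$\chi'(\vartheta)/\chi(\vartheta)$.

We take $E=L_{\le N}=L_0\cup\dots\cup L_N$ with $N\ge1$, write $\bar\pi(N)$ for
$\bar\pi$, and put $m=M+1$. Constants $C$ may depend on $P$, but not on $N$, $M$
or the other indices. For the free walk started at $(0,\alpha)$, let
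\[
\tau_s=\inf\{n:W_n\le-s\},\qquad q_s=\max_\alpha\PP_\alpha(\tau_s>m).
\]
An excursion that starts with a jump to $L_{N+s}$ is omitted from $K_M$ exactly
when its $\tau_s$ exceeds $m$.

We use the following form of the renewal theorem. For an irreducible free walk
with finite nonzero drift $\delta_1$, the expected number of visits to
$(k,\beta)$ from $(0,\alpha)$ is bounded in $k$. It tends to
$\varpi_\beta/|\delta_1|$ as $|k|\to\infty$ in the direction of the drift, and to
$0$ in the other direction. This is the two-sided lattice renewal theorem
\cite[Section 24]{Spitzer}, applied to the walk observed in phase $\beta$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Fix $o\in L_0$ and put $H=H_o$. Then $\EE_\alpha\tau_s\le Cs$, $H(x,y)\le C$, and
$\sum_yH(x,y)\le C(k+1)$ for $x\in L_k$. Also $\kappa\le C/\min_{y\in E}\pi(y)$.
\end{lemma}

\begin{proof}
Choose $k_0$ so that the increments $\max\{W_j-W_{j-1},-k_0\}$ have stationary
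mean $-\delta'\le-3\delta/4$. Solving Poisson's equation for $A$ gives a vector
$\phi$ such that
\begin{equation}\label{eq:mart}
\xi_j=\max\{W_j-W_{j-1},-k_0\}+\delta'+\phi(J_j)-\phi(J_{j-1})
\end{equation}
are martingale differences. The walk with the truncated increments dominates $W$
and undershoots $-s$ by at most $k_0$. Optional stopping therefore gives
$\EE_\alpha\tau_s\le Cs$. Since $L_0$ is finite, it follows that
$\sum_yH(x,y)=\EE_x\sigma_o\le C(k+1)$.

The expected number of visits to $y$ before the next visit to $L_0$ is bounded,
by the renewal theorem. The expected number of visits to $L_0$ before $\sigma_o$
is at most $\sum_{z\in L_0}H(z,z)$. Hence $H\le C$. The last claim follows from
\eqref{eq:commute} and the triangle inequality for commute times.
\end{proof}

Stationary asymptotics of the kind used below are known; see~\cite{LZ,KDMT,KMT}.
We include short proofs under our assumptions.

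\begin{lemma}[Tails]\label{lem:tails}
\textbf{(i)} Under \textup{(L)}, $e^{\theta k}\pi_k$ converges to a positive
vector $\ell$, and $q_s\le Ce^{\theta_0s-\gamma m}$.

\textbf{(ii)} Under \textup{(P)}, $\pi(k,\alpha)\ge C^{-1}k^{-\nu}$ for $k\ge1$,
and $q_s\le Csm^{-\nu}$ for $1\le s\le\delta m/2$.
\end{lemma}

\begin{proof}
Let $\hat Q_n(z,y)$ be the expected number of visits to $y$ before hitting
$L_{\le n}$. It equals the free Green function minus the expected free Green
function from the point of killing.

(i) For $z=(j,\beta)$ and $y=(k,\alpha)$, we have
$\hat Q_0(z,y)=e^{\theta(j-k)}(h_\beta/h_\alpha)\hat Q^{\theta}_0(z,y)$, where
the superscript refers to the walk tilted at $\theta$. That walk has positive
drift. By the renewal theorem, $\hat Q_0^\theta$ is bounded, and as $k\to\infty$
it converges to a positive multiple of the tilted probability of never being
killed from $z$. Insert this in \eqref{eq:lastexit} with $E=L_0$, and use
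dominated convergence. The limit $\ell$ is positive because some paths from $L_0$
reach arbitrarily high levels without returning to $L_0$, and from a high level
the tilted walk survives with positive probability. Finally,
$\PP_\alpha(\tau_s>m)\le e^{\theta_0s}\EE_\alpha e^{\theta_0W_m}
\le Ce^{\theta_0s-\gamma m}$.

(ii) The stationary flow from $L_{\le1}$ to the levels at or above $2k$ is at
least $C^{-1}k^{-\nu}$. Uniformly for $z$ in those levels,
$\hat Q_1(z,(k,\alpha))\to\varpi_\alpha/\delta$ as $k\to\infty$. Now
\eqref{eq:lastexit} with $E=L_{\le1}$ gives the lower bound.

For $q_s$ we use a truncation argument of Fuk--Nagaev type, and we may take $m$
large. On $\{\tau_s>m\}$ we have $W_m>-\delta m/2$, so
$\sum_{j\le m}\xi_j\ge\delta m/5$ by \eqref{eq:mart}. Fix $1<p<\min\{\nu,2\}$,
and $\varepsilon>0$ with $5\nu\varepsilon/\delta<p-1$. The probability that
$\xi_j>\varepsilon m$ for some $j\le\tau_s$ is at most
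$Cm^{-\nu}\EE_\alpha\tau_s\le Csm^{-\nu}$. The variables
$\xi_j'=\min\{\xi_j,\varepsilon m\}$ have nonpositive conditional means and
bounded conditional $p$th absolute moments. Put $u=5\nu\log m/(\delta m)$. From
$e^x\le1+x+|x|^pe^{x^+}$, the conditional mean of $e^{u\xi_j'}$ is at most
$1+Cu^pm^{5\nu\varepsilon/\delta}\le1+C/m$. Hence
$\PP_\alpha(\sum_{j\le m}\xi_j'\ge\delta m/5)\le Ce^{-u\delta m/5}=Cm^{-\nu}$.
\end{proof}

\begin{theorem}[Sufficient depth for the $GI/G/1$ type]\label{thm:GIG1}
Assume \textup{(A)}. There is a constant $C$ such that, for all $N\ge1$, every
completion of $K_M$ is best in each of the following cases:
\begin{description}
\item[(a)] \textup{(L)} holds and $M\ge\theta N/\gamma+C$;
\item[(b)] \textup{(P)} holds and $M\ge CN^{2-1/\nu}$.
\end{description}
This remains true if we also omit from $K_M$ the excursions that contain an upward
jump larger than $\bar k$, where $\bar k=2N+C$ in \textup{(a)} and $\bar k=M$ in
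\textup{(b)}. The resulting matrix depends only on the transitions among the
levels up to $N+(M+1)\bar k$.
\end{theorem}

\begin{proof}
By \eqref{eq:main}, it suffices that the omitted mass $\pi_Ed'$ be at most
$\bar\pi(N)/\kappa$. By Lemmas~\ref{lem:basic} and~\ref{lem:tails}, this ratio is
at least $C^{-1}e^{-2\theta N}$ under (L), and at least $C^{-1}N^{1-2\nu}$ under
(P). Under (L), since $\pi_EU\le\pi_{E^c}$,
\[
\pi_Ed\le\sum_{s\ge1}\|\pi_{N+s}\|\,q_s\le Ce^{-\theta N-\gamma m}.
\]
Under (P), for every $x\in E$,
\[
d(x)\le Cm^{-\nu}\sum_{s\le\delta m/2}s\,P(x,L_{N+s})
+\sum_{s>\delta m/2}P(x,L_{N+s})\le Cm^{-\nu}.
\]
This proves (a) and (b). Omitting the excursions with a large jump adds to
$\pi_Ed'$ at most the stationary probability of an upward jump larger than
$\bar k$. That probability is $O(e^{-\theta\bar k})$ under (L) and
$O(\bar k^{-\nu})$ under (P). A retained excursion makes at most $M+1$ upward
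jumps, which gives the last assertion.
\end{proof}

\section{The least depth for Markov chains of $M/G/1$ type}\label{sec:MG1}

The second part begins here. In addition to (A), we assume that $A_k=0$ for
$k\le-2$. Then $\delta\le1$ and $\tau_s\ge s$, and both $K$ and $\wK_M$ differ
from $T$ only in the last block-column. We study
\[
M^*(N)=\min\{M_0\ge0:\ \wK_M\text{ is best for every }M\ge M_0\},
\]
which is finite by Theorem~\ref{thm:general}.

Put $Y_s=J_{\tau_s}$, so that $(\tau_s,Y_s)$ is a Markov renewal process. Define
$r\times r$ matrices by
\[
G_n(\alpha,\beta)=\PP_\alpha(\tau_1=n,Y_1=\beta),\qquad
\bar G_{s,m}(\alpha,\beta)=\PP_\alpha(\tau_s>m,Y_s=\beta),
\]
and put $G=\sum_nG_n$. Let $\Gamma(\alpha,\beta)$ be the expected number of
visits of the free walk to $(0,\beta)$ from $(0,\alpha)$, including time $0$.

\begin{lemma}[Descent phases]\label{lem:ladder}
The stochastic matrix $G$ has a unique stationary vector $g$, and $G^s\to\one g$
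geometrically. Let $\iota=\min\{s:\tau_s>m\}$. As $m\to\infty$, we have
$\iota/m\to\delta$ almost surely, and the law of $Y_\iota$ converges to
$\hat g=\delta g\sum_nnG_n$.
\end{lemma}

\begin{proof}
Let $\beta$ be in a closed class of $G$. Some path from $(0,\beta)$ first reaches
a certain negative level in phase $\beta$. By (A), for each $\alpha$ and all large
$l$, the free walk can move from $(0,\alpha)$ to each of $(0,\beta)$ and
$(1,\beta)$ in exactly $l$ steps. If we append enough copies of the first path to
such a path, the result first reaches its final level at its last step. So
$\beta$ is accessible under $G$ from every phase. Taking $\alpha=\beta$, we obtain
two returns of $Y$ to $\beta$ whose values of $s$ differ by one, and two whose
durations differ by one. Thus $G$ has one closed class, and both $G$ and the
Markov renewal process are aperiodic.

The law of large numbers gives $\tau_s/s\to1/\delta$. By the Markov renewal
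theorem \cite[Chapter VII]{Asm}, the probability of a renewal at time $k$ in
phase $\alpha$ tends to $\delta g_\alpha$. Conditioning on the last renewal up to
time $m$, we find that the law of $Y_\iota$ tends to
$\delta g\sum_{j\ge0}\sum_{n>j}G_n=\hat g$.
\end{proof}

\subsection{A criterion at the top level}

\begin{lemma}[Top-level criterion]\label{lem:criterion}
Let $\wK$ be a completion of $K_M$ that differs from $T$ only in the last
block-column, and let $\mu$ be a stationary distribution of $\wK$. Then
$\mu\ge\pi$ on $E$ if and only if $\mu_N\ge\pi_N$.

Regard $w_0=\pi_E(\wK-K)$, which is supported on $L_N$, as a vector of length
$r$. If $k\|\pi_k\|\to0$, then as $N,M\to\infty$, uniformly in $\wK$ and $\mu$,
\begin{equation}\label{eq:criterion}
\mu_N-\pi_N=(1+o(1))\,\bar\pi(N)\,\pi_N+w_0\Gamma+o(\|w_0\|).
\end{equation}
\end{lemma}

\begin{proof}
We have $\mu(y)=(\mu K)(y)$ for $y\notin L_N$. So $f=\mu/\pi_E$ is harmonic off
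$L_N$ for the time reversal of $K$, which is irreducible. Hence $f$ attains its
minimum on $L_N$. This is the first claim.

Put $\Delta=\wK-K$ and $w=\mu\Delta$, and let $H$ be as in Lemma~\ref{lem:basic},
restricted to $E$. By \eqref{eq:difference},
\begin{equation}\label{eq:system}
\mu=f(o)\pi_E+wH,\qquad w=f(o)w_0+wH\Delta,\qquad 1=f(o)\pi(E)+wH\one .
\end{equation}
Row $x$ of $\Delta$ has norm at most $2d(x)$. Moreover,
\[
\sum_{x\in E}d(x)\le\sum_{s\ge1}q_s\sum_{k\ge s}(\|A_k\|+\|B_k\|)\to0
\qquad(M\to\infty)
\]
uniformly in $N$, by dominated convergence. Since $H\le C$, it follows that
$\|wH\Delta\|=o(\|w\|)$. As $f(o)\le1/\pi(o)$, we get $\|w\|\le C\|w_0\|$.
Balance of flow gives $\|w_0\|\le2\pi_Ec=2\pi_{N+1}A_{-1}\one=o(1/N)$. The last
equation in \eqref{eq:system} and Lemma~\ref{lem:basic} now give
\[
f(o)=1/\pi(E)+O(N\|w_0\|)\to1 ,
\]
and therefore $w=w_0+o(\|w_0\|)$.

The block of $H$ on $L_N\times L_N$ converges to $\Gamma$. Indeed, the expected
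numbers of visits before hitting $L_0$ increase to $\Gamma$. The later visits
contribute $O(\|\pi_N\|)$, by \eqref{eq:lastexit} for $L_0$ and the bound
$H\le C$. Restrict the first equation in \eqref{eq:system} to $L_N$ and use
$N\|\pi_N\|\to0$ to obtain \eqref{eq:criterion}.
\end{proof}

The negative entries of $w_0\Gamma$ therefore decide the matter. For a row vector
$v$ with $v\one=0$, define
\[
\Lambda(v)=\max_\beta\frac{-(v\Gamma)_\beta}{\varpi_\beta}.
\]

\begin{remark}[Nondegeneracy]\label{rem:nondeg}
Let $u_\alpha$ be the probability that the free walk from $(0,\alpha)$ never
returns to level $0$. Then $\Gamma u=\one$, so $v\Gamma u=0$, and hence
$\Lambda(v)\ge0$. If $u_\alpha>0$ for all $\alpha$, then $\Lambda(v)>0$ for every
$v\neq0$, because $\Gamma$ is invertible. Some nondegeneracy condition is needed
for lower bounds, since $M^*(N)=0$ when $r=1$.
\end{remark}

To compute $w_0$ for the RA-CM, fix $x\in L_{N-n}$ and let
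$b_s=P(x,(N+s,\cdot))$ for $s\ge1$. Thus $b_s$ is a fixed row of $A_{n+s}$, or of
$B_{n+s}$ if $x\in L_0$. Put
\[
\zeta=\sum_{s\ge1}b_sG^s,\qquad\bar\zeta=\sum_{s\ge1}b_s\bar G_{s,m}.
\]
Then $c=c(x)=\zeta\one$ and $d=d(x)=\bar\zeta\one$. We have
$w_0=\sum_x\pi(x)\Delta_x$, where
\begin{equation}\label{eq:row}
\Delta_x=d\rho_x-\bar\zeta,\qquad\text{and}\qquad
\Delta_x=\frac{d\zeta-c\bar\zeta}{c-d}\quad\text{if }c>d .
\end{equation}

\subsection{Light tails}

\begin{lemma}[Long descents]\label{lem:long}
Under \textup{(L)}, the limits
$\Psi_s=\lim_{m\to\infty}m^{3/2}e^{\gamma m}\bar G_{s,m}$ exist, and
$m^{3/2}e^{\gamma m}\|\bar G_{s,m}\|\le Cs^{5/2}e^{\theta_0s}$.
\end{lemma}

\begin{proof}
A superscript $\circ$ refers to the walk tilted at $\theta_0$, which has zero
drift. We first show by singularity analysis that $n^{3/2}G_n^\circ$ converges.

The matrix $A^\circ(u)=\sum A_k^\circ u^k$ is analytic near the unit circle. For
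$|u|=1$ and $u\ne1$ its spectral radius is less than one, because for large $n$
the $n$-step blocks with displacements $0$ and $1$ are both positive. The matrix
$A^\circ(1)$ is primitive. The eigenvalue $\chi^\circ(u)$ near $u=1$ has value
$1$ and derivative $0$ at $u=1$. Its second derivative there is the asymptotic
variance of the walk. This is positive, since otherwise the level would stay
bounded, contrary to irreducibility.

For $|z|<1$, put $G^\circ(z)=\sum z^nG_n^\circ$ and
\[
\Gamma_k(z)=\sum_{n\ge0}z^n\,\PP^\circ(W_n=k,J_n=\cdot)
=\frac1{2\pi i}\oint_{|u|=1}(I-zA^\circ(u))^{-1}u^{-k-1}\,du .
\]
First-passage decompositions give $G^\circ(z)=\Gamma_{-1}(z)\Gamma_0(z)^{-1}$ and
$\Gamma_0(z)^{-1}=I-F(z)$. Here $F$ is the generating function of the first
return to level $0$, which is continuous on the closed disc. The integral
continues $\Gamma_k$ analytically across each point $z\ne1$ of the unit circle,
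and $\Gamma_0$ is invertible at such points by continuity. So $G^\circ$ continues
across them too.

Let $z=1-y^2$ be close to $1$. In a thin annulus around the unit circle, the
zeros of $\det(I-zA^\circ(u))$ are the two solutions of
$1-1/\chi^\circ(u)=y^2$. They are $u(y)$ and $u(-y)$, where $u(\cdot)$ is analytic
at $0$, and $u(y)<1<u(-y)$ for small $y>0$. For such $y$, move the contour to the
inner boundary of the annulus. The new integral is analytic in $z$ near $1$, and
the residue at $u(y)$ is meromorphic in $y$ near $0$. Thus $G^\circ(1-y^2)$ agrees
for small $y>0$ with a function meromorphic at $0$. Since $G^\circ$ is bounded,
this function is analytic at $0$.

It follows that $G^\circ$ is analytic in a disc of radius greater than one, slit
along $[1,\infty)$, and that
$G^\circ(z)=G^\circ(1)-\Omega\sqrt{1-z}+O(|1-z|)$ near $1$ for some matrix
$\Omega$. For such a function, the transfer theorem \cite[Section VI.3]{FS} gives
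$n^{3/2}G_n^\circ\to\Omega/(2\sqrt\pi)$.

By induction on $s$, splitting each convolution at $n/2$, the quantity
$n^{3/2}\PP_\alpha^\circ(\tau_s=n,Y_s=\beta)$ converges. It is at most
$Cs^{5/2}$, because one of the $s$ successive passages lasts at least $n/s$
steps. The lemma now follows from
\[
\bar G_{s,m}(\alpha,\beta)=e^{\theta_0s}\frac{h_\alpha}{h_\beta}
\sum_{n>m}e^{-\gamma n}\,\PP^\circ_\alpha(\tau_s=n,Y_s=\beta).\qedhere
\]
\end{proof}

Let $\psi_{n,\alpha}$ be row $\alpha$ of $\sum_{s\ge1}A_{n+s}\Psi_s$. Let
$\rho_{n,\alpha}$ be row $\alpha$ of $\sum_{s\ge1}A_{n+s}G^s$, normalized to mass
one if it is nonzero. With $\ell$ from Lemma~\ref{lem:tails}, define
\begin{equation}\label{eq:vL}
v_L=\sum_{n\ge0}\sum_\alpha e^{\theta n}\ell_\alpha
\big[(\psi_{n,\alpha}\one)\rho_{n,\alpha}-\psi_{n,\alpha}\big].
\end{equation}

\begin{theorem}[Least depth for light tails]\label{thm:light}
For a chain of $M/G/1$ type satisfying \textup{(A)} and \textup{(L)},
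\[
M^*(N)\le\frac{\theta}{\gamma}N-\frac{3}{2\gamma}\log N+O(1).
\]
If $\Lambda(v_L)>0$, then the two sides differ by $O(1)$.
\end{theorem}

\begin{proof}
Let $N,m\to\infty$. For $x=(N-n,\alpha)$ with $n$ fixed, \eqref{eq:row} and
Lemmas~\ref{lem:tails} and~\ref{lem:long} show that
$e^{\theta N+\gamma m}m^{3/2}\pi(x)\Delta_x$ converges to the corresponding term
of \eqref{eq:vL}. Since $\|\Delta_x\|\le2d(x)$, its norm for every $n\le N$ is at
most
\[
Ce^{\theta n}\sum_{s\ge1}e^{-\theta_1(n+s)}s^{5/2}e^{\theta_0s}
\le Ce^{-(\theta_1-\theta)n}.
\]
This bound includes the rows of $L_0$, for which $n=N$. By dominated convergence,
$w_0=e^{-\theta N-\gamma m}m^{-3/2}(v_L+o(1))$. So \eqref{eq:criterion} becomes
\[
e^{\theta N}(\mu_N-\pi_N)
=e^{-\theta N}\Big(\frac{\ell\one}{e^\theta-1}\,\ell+o(1)\Big)
+e^{-\gamma m}m^{-3/2}(v_L\Gamma+o(1)).
\]
Put $m_N=(\theta N-\frac32\log N)/\gamma$, so that
$e^{-\gamma m_N}m_N^{-3/2}\asymp e^{-\theta N}$. For large $C$ and $N$, the right
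side is positive for all $m\ge m_N+C$. If $\Lambda(v_L)>0$, it has a negative
entry at $m=\lfloor m_N-C\rfloor$. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\subsection{Power tails}

We use the following smoothness condition. It implies (P), and it covers, for
instance, discrete Pareto batch sizes.
\begin{description}
\item[(H)] For some $\nu>1$, the sequences $k^{\nu+1}A_k$ and $k^{\nu+1}B_k$,
$k\ge1$, have bounded variation. Their limits $A_*$ and $B_*$ are not both zero.
If a row of $A_*$ or $B_*$ is zero, then the same row of $A_k$ or $B_k$,
respectively, is $o(k^{-\nu-2})$.
\end{description}
Define $\lambda>0$ and a probability vector $a$ by
$\lambda a=\pi_0B_*+\sum_{k\ge1}\pi_kA_*$. Let $Z=(I-G+\one g)^{-1}$, and for
$0\le t\le1$ put
\[
v(t)=\big(aG-(1-t)g-t\hat g\big)Z,\qquad\Lambda_t=\Lambda(v(t)).
\]
The function $\Lambda_t$ is continuous and nonnegative. When $u>0$ in
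Remark~\ref{rem:nondeg}, the condition $\Lambda_0>0$ means $aG\neq g$, and
$\Lambda_1>0$ means $aG\ne\hat g$.

\begin{lemma}[Stationary probabilities]\label{lem:local}
Under \textup{(H)}, $k^\nu\pi_k\to\lambda\varpi/(\nu\delta)$.
\end{lemma}

\begin{proof}
Put $\Phi=\sum_{j\ge0}A_jG^j$ and $R_k=\sum_{j\ge k}A_jG^{j-k}(I-\Phi)^{-1}$.
Define $R_k^0$ in the same way, with $B_j$ in place of $A_j$ in the last sum.
Ramaswami's recursion~\cite{Ram} is
\[
\pi_n=\pi_0R_n^0+\sum_{k=1}^{n-1}\pi_kR_{n-k}.
\]
For a positive recurrent chain, $R=\sum_{k\ge1}R_k$ has spectral radius less than
one, and the $RG$-factorization reads (see~\cite{ZLB})
\[
I-\sum_kA_kz^k=\Big(I-\sum_{k\ge1}R_kz^k\Big)(I-\Phi)(I-G/z),\qquad0<z\le1 .
\]
Setting $z=1$ shows that $\varpi(I-R)(I-\Phi)$ is a multiple of $g$. Multiply by
$\varpi$ and $\one$, divide by $1-1/z$, and let $z\uparrow1$. This shows that the
multiple is $\delta$.

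By (H) and Lemma~\ref{lem:ladder}, $k^\nu R_k\to\nu^{-1}A_*\one g(I-\Phi)^{-1}$,
and similarly for $R^0_k$. Choose a row vector $p>0$ and $\varrho<1$ with
$pR\le\varrho p$. Then choose $\varepsilon>0$ with
$\varrho(1-\varepsilon)^{-\nu}<1$. In the recursion, the terms with
$k\le(1-\varepsilon)n$, together with the first term, add up to at most
$Cn^{-\nu}p$. If $\pi_k\le C_1k^{-\nu}p$ for $1\le k<n$, the other terms add up
to at most $C_1\varrho(1-\varepsilon)^{-\nu}n^{-\nu}p$. For large $C_1$, induction
gives $\pi_n\le C_1n^{-\nu}p$ for all $n\ge1$.

Now split the recursion at $n/2$ and use dominated convergence. With
$y=\lambda\nu^{-1}g(I-\Phi)^{-1}$, the entrywise upper and lower limits
$\overline x$ and $\underline x$ of $n^\nu\pi_n$ satisfy
$\overline x\le y+\overline xR$ and $\underline x\ge y+\underline xR$. Hence both
equal $y(I-R)^{-1}=\lambda\varpi/(\nu\delta)$.
\end{proof}

The next lemma is the main estimate. Short and long excursions both return in a
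phase whose law is close to $g$, so the leading terms in \eqref{eq:row} cancel.
We multiply by $I-G$ to find the term that remains. Put
\[
\Theta(n,m)=\frac{(n+m)^{1-\nu}}{(n+1)m}.
\]

\begin{lemma}[Error in one row]\label{lem:row}
Assume \textup{(H)}. Let $x\in L_{N-n}$, and let $a^x$ be the corresponding row
of $A_*$ or $B_*$. For all large $m$ and all $n\ge0$, we have
$\|\Delta_x\|\le C\Theta(n,m)$. As $n,m\to\infty$, with $t=n/(n+\delta m)$,
\begin{equation}\label{eq:rowasym}
\Delta_x(I-G)=\frac{n^{-\nu-1}t^\nu}{1-t^\nu}
\Big[a^xG-(a^x\one)\big((1-t)g+t\hat g\big)+o(1)\Big].
\end{equation}
The factor before the bracket has order $\Theta(n,m)$.
\end{lemma}

\begin{proof}
The last statement follows from $1-t^\nu\asymp m/(n+m)$. Since $\Delta_x\one=0$,
we have $\Delta_x=\Delta_x(I-G)Z$. So it is enough to estimate $\Delta_x(I-G)$.

Put $\omega_s=(n+s)^{-\nu-1}$ and $\nabla_j=b_j-b_{j+1}$. By (H),
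$\|b_s\|\le\sum_{j\ge s}\|\nabla_j\|\le C\omega_s$. Furthermore, as $n\to\infty$
and uniformly in $s$,
\begin{equation}\label{eq:BV}
\sum_{j\ge s}\|\nabla_j-(\omega_j-\omega_{j+1})a^x\|=o(\omega_s),
\qquad b_s=\omega_s(a^x+o(1)).
\end{equation}
Let $\varepsilon=\min\{n+1,m\}^{1-\nu}$, which tends to zero as $n,m\to\infty$.
Lemma~\ref{lem:tails}(ii) gives
\begin{align}
\sum_{s\le\delta m/2}\omega_sq_s
&\le Cm^{-\nu}\sum_{s\le m}s\,\omega_s\le C\varepsilon(n+m)^{-\nu},
\label{eq:small1}\\
\sum_{j\le\delta m/2}\|\nabla_j\|q_j
&\le Cm^{-\nu}\sum_{s\le m}\omega_s\le C\varepsilon(n+1)^{-1}(n+m)^{-\nu}.
\label{eq:small2}
\end{align}
In each line, the last inequality is checked separately for $n\ge m$ and $n<m$.

\smallskip\noindent\emph{Step 1 (masses).}
By \eqref{eq:small1}, $\sum_s\omega_sq_s\le C(n+m)^{-\nu}$. Suppose that $a^x=0$.
Then $\|b_s\|\le C\omega_s/(n+1)$, and the constant tends to zero as
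$n\to\infty$. Both claims then follow from $\|\Delta_x\|\le2d$. So assume from now
on that $a^x\neq0$.

For large $m$ we have $q_s\le1/2$ whenever $s\le\delta m/2$. Also
$b_s\one\ge C^{-1}\omega_s$ once $n+s$ exceeds a constant. Therefore
\begin{equation}\label{eq:masses}
c\le C(n+1)^{-\nu},\qquad d\le C(n+m)^{-\nu},\qquad
c-d\ge\frac{m}{C(n+1)^{\nu}(n+m)} .
\end{equation}
Fix a small $\eta>0$. The probability of $\{\tau_s>m\}$ tends to $0$ uniformly for
$s\le(1-\eta)\delta m$, and to $1$ uniformly for $s\ge(1+\eta)\delta m$. It equals
$1$ for $s>m$. The window $|s-\delta m|\le\eta\delta m$ has $\omega$-mass
$O(\eta m(n+m)^{-\nu-1})$. This is an $O(\eta)$ fraction of each of the sums
$\sum_{s\le\delta m}\omega_s$ and $\sum_{s>\delta m}\omega_s$. For $d$ we use
\eqref{eq:small1} on $s\le\delta m/2$, and
$\sum_{s>\delta m/2}\omega_s\asymp(n+m)^{-\nu}$. For $c-d$ we use
$\sum_{s\le m}\omega_s\le C\sum_{s\le\delta m}\omega_s$. Letting $n,m\to\infty$
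and then $\eta\to0$, we obtain
\begin{equation}\label{eq:massasym}
c\sim\frac{a^x\one}{\nu}\,n^{-\nu},\qquad d\sim c\,t^\nu,\qquad
c-d\sim c\,(1-t^\nu).
\end{equation}

\smallskip\noindent\emph{Step 2 (all excursions).}
Since $b_s=\sum_{j\ge s}\nabla_j$,
\[
\zeta(I-G)=\sum_{j\ge1}\nabla_j(G-G^{j+1})
=b_1(G-\one g)-\sum_{j\ge1}\nabla_j(G^{j+1}-\one g).
\]
This has norm at most $C(n+1)^{-\nu-1}$. The last sum is $o(n^{-\nu-1})$, by
\eqref{eq:BV}, the bound $\omega_j-\omega_{j+1}\le Cn^{-\nu-2}$, and the geometric
convergence of $G^j$. Thus
\begin{equation}\label{eq:all}
\zeta(I-G)=n^{-\nu-1}\big(a^xG-(a^x\one)g+o(1)\big).
\end{equation}

\smallskip\noindent\emph{Step 3 (long excursions).}
In the same way, $\bar\zeta(I-G)=\sum_j\nabla_j\Xi_j$, where
$\Xi_j=\sum_{s=1}^j\bar G_{s,m}(I-G)$. Let $\mathbf e_\beta$ denote the unit row
vectors. The event $\{\tau_s>m\}=\{\iota\le s\}$ is determined at time $\tau_s$.
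So row $\alpha$ of $\bar G_{s,m}(I-G)$ is
$\EE_\alpha[\mathbf e_{Y_s}-\mathbf e_{Y_{s+1}};\,\iota\le s]$. The sum over $s$
telescopes, and row $\alpha$ of $\Xi_j$ is
\[
\EE_\alpha\big[\mathbf e_{Y_\iota}-\mathbf e_{Y_{j+1}};\ \iota\le j\big]
=\EE_\alpha\big[\mathbf e_{Y_\iota}(I-G^{j+1-\iota});\ \iota\le j\big].
\]
Hence $\|\Xi_j\|\le Cq_j$. By \eqref{eq:small2} and
$\sum_{j>\delta m/2}\|\nabla_j\|\le C(n+m)^{-\nu-1}$,
\[
\|\bar\zeta(I-G)\|\le C(n+1)^{-1}(n+m)^{-\nu}.
\]
By Lemma~\ref{lem:ladder}, $\Xi_j\to0$ uniformly for $j\le(1-\eta)\delta m$, and
$\Xi_j\to\one(\hat g-g)$ uniformly for $j\ge(1+\eta)\delta m$. The range
$j\le\delta m/2$ is negligible by \eqref{eq:small2}. In the remaining range,
\eqref{eq:BV} lets us replace $\nabla_j$ by $(\omega_j-\omega_{j+1})a^x$, with
total error $o((n+m)^{-\nu-1})$. The window then contributes
$O(\eta(n+m)^{-\nu-1})$. Therefore
\begin{equation}\label{eq:longasym}
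\bar\zeta(I-G)=n^{-\nu-1}t^\nu\big(t\,(a^x\one)(\hat g-g)+o(1)\big).
\end{equation}

Finally, insert \eqref{eq:masses} and the norm bounds of Steps 2 and 3 in
\eqref{eq:row}. This gives $\|\Delta_x\|\le C\Theta(n,m)$. Inserting
\eqref{eq:massasym}--\eqref{eq:longasym} instead gives \eqref{eq:rowasym}.
\end{proof}

\begin{theorem}[Least depth for power tails]\label{thm:heavy}
For a chain of $M/G/1$ type satisfying \textup{(A)} and \textup{(H)}, the
following hold as $N\to\infty$.
\begin{description}
\item[(a)] If $1<\nu<2$, then
$\displaystyle\frac{M^*(N)}{N^{\nu-1}}\to
\frac{\nu(\nu-1)\delta\Lambda_1}{\lambda}$.
\item[(b)] If $\nu=2$, then $M^*(N)=O(N)$. If also $\Lambda_1>0$, then
$M^*(N)\asymp N$.
\item[(c)] If $\nu>2$, then
$\displaystyle\frac{M^*(N)}{N^{2-2/\nu}}\to
\frac1\delta\Big(\frac{\nu^2(\nu-1)\delta^2\Lambda_0}{\lambda}\Big)^{1/\nu}$.
\end{description}
\end{theorem}

\begin{proof}
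Let $N,m\to\infty$, and put
\[
t=\frac N{N+\delta m},\qquad
\Upsilon=\frac{t^\nu}{1-t^\nu}=\frac1{(1+\delta m/N)^\nu-1}.
\]
We sum Lemma~\ref{lem:row} against $\pi$. By Lemma~\ref{lem:local}, the levels
above $N/2$ contribute at most
\[
CN^{-\nu}\sum_{n\le N}\Theta(n,m)\le C\,\Theta(N,m)\,l^{1-\nu}\log l
=o(\Theta(N,m)),\qquad l=\min\{N,m\}.
\]
On the other levels, $\Theta(n,m)\le C\Theta(N,m)$. For a fixed level, $n/N\to1$,
so we may replace $n$ by $N$ in \eqref{eq:rowasym}, uniformly in $m$. Dominated
convergence gives
\[
w_0=\lambda N^{-\nu-1}\Upsilon\,(v(t)+o(1)).
\]
Lemma~\ref{lem:local} also gives
$\bar\pi(N)\pi_N\sim\lambda\lambda_0N^{1-2\nu}\varpi$, where
$\lambda_0=\lambda/(\nu^2(\nu-1)\delta^2)$. By \eqref{eq:criterion},
\begin{equation}\label{eq:balance}
\frac{N^{\nu+1}}{\lambda}\min_\beta\frac{(\mu_N-\pi_N)_\beta}{\varpi_\beta}
=\lambda_0N^{2-\nu}(1+o(1))-\Upsilon\,(\Lambda_t+o(1)).
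\end{equation}
This holds for every stationary distribution $\mu$ of the RA-CM. By
Lemma~\ref{lem:criterion}, such a $\mu$ has the least error exactly when
\eqref{eq:balance} is nonnegative.

(a) Let $\Lambda^*=\Lambda_1/(\nu\delta\lambda_0)$, which is the claimed limit,
and fix $\eta>0$. Always $\Upsilon\le N/(\nu\delta m)$. By continuity of
$\Lambda_t$ at $1$, there is $\eta'>0$ such that \eqref{eq:balance} is positive
for $(\Lambda^*+\eta)N^{\nu-1}\le m\le\eta'N$ and large $N$. For $m>\eta'N$ it is
positive because $\Upsilon$ is bounded and $N^{2-\nu}\to\infty$. If
$\eta<\Lambda^*$, take $m=\lfloor(\Lambda^*-\eta)N^{\nu-1}\rfloor$. Then $t\to1$
and $\Upsilon\sim N/(\nu\delta m)$, so \eqref{eq:balance} is eventually negative.

(b) For $m\ge CN$ with $C$ large, $\Upsilon$ is small and \eqref{eq:balance} is
positive. For $m=\lfloor\eta N\rfloor$ with $\eta$ small, $\Upsilon$ is large and
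$t$ is close to $1$. So \eqref{eq:balance} is negative if $\Lambda_1>0$.

(c) Let $\Lambda^*=\delta^{-1}(\Lambda_0/\lambda_0)^{1/\nu}$, the claimed limit.
Uniformly for $m\ge\eta N^{2-2/\nu}$, we have $t\to0$ and
$\Upsilon\sim(N/\delta m)^\nu$. Hence, for large $N$, \eqref{eq:balance} is
positive for all $m\ge(\Lambda^*+\eta)N^{2-2/\nu}$. It is negative at
$m=\lfloor(\Lambda^*-\eta)N^{2-2/\nu}\rfloor$ if $\eta<\Lambda^*$.
\end{proof}

\section{An example}\label{sec:example}

Consider a discrete-time queue with batch arrivals. Its length changes by
$k\ge-1$ with probability $p_k$, and is reflected at zero. Assume that
$p_{-1},p_0,p_1>0$ and $\sum kp_k=-\delta<0$. Away from the boundary, the phase
is one plus the number of decreases since the last increase, capped at $3$:
\[
A_{-1}=p_{-1}\begin{pmatrix}0&1&0\\0&0&1\\0&0&1\end{pmatrix},\qquad
A_0=p_0I,\qquad A_k=B_k=p_k\one\mathbf e_1\quad(k\ge1).
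\]
Level $0$ has the same three phases, with $P_{1,0}=A_{-1}$ and
$B_0=(p_{-1}+p_0)\one\mathbf e_1$. Condition (A) holds.

Put $q=p_{-1}/(1-p_0)$ and $\mathbf u=(0,1,-1)$. A descent ends in phase $2$ only
if it starts in phase $1$ and consists of holding steps followed by a single
decrease. Otherwise it ends in phase $3$. So the rows of $G$ are $(0,q,1-q)$,
$\mathbf e_3$ and $\mathbf e_3$, and $g=\hat g=\mathbf e_3$. Also $\varpi_3=q^2$.
Walks started in phases $2$ and $3$ merge at their first change of level. Hence
$\mathbf u\Gamma=\mathbf u/(1-p_0)$ and $\Lambda(q\mathbf u)=1/p_{-1}$.

\paragraph{Light tails.}
Suppose that (L) holds. The second column of $\bar G_{s,m}$ is at most $p_0^m$,
and $p_0<e^{-\gamma}$. So only the third column of $\Psi_s$ can be nonzero, and
every term of \eqref{eq:vL} is a nonnegative multiple of $\mathbf u$. The level
process is a scalar random walk. The hitting time theorem and the local limit
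theorem give $\PP^\circ(\tau_1=n)=\PP^\circ(W_n=-1)/n\asymp n^{-3/2}$, so
$\Psi_1\one>0$. Since $p_1>0$, the terms with $n=0$ are nonzero. Thus
$\Lambda(v_L)>0$, and
\[
M^*(N)=\frac\theta\gamma N-\frac3{2\gamma}\log N+O(1).
\]
In particular, the coefficient $\theta/\gamma$ in Theorem~\ref{thm:GIG1}(a)
cannot be reduced.

\paragraph{Power tails.}
Suppose that $p_k=\lambda k^{-\nu-1}$ for all large $k$. Then $a=\mathbf e_1$ and
$\mathbf uZ=\mathbf u$. So $v(t)=q\mathbf u$ and $\Lambda_t=1/p_{-1}$ for every
$t$, and all the orders in Theorem~\ref{thm:heavy} are attained. For $\nu<2$, for
instance,
\[
M^*(N)\sim\frac{\nu(\nu-1)\delta}{\lambda p_{-1}}\,N^{\nu-1}.
\]

Now complete $K_M$ by sending all the missing mass to $(N,2)$, instead of
renormalizing. Then $w_0=(\pi_Ed-O(p_0^m))\mathbf u$. Jumps from $L_0$ to levels
above $N+m$ show that $\pi_Ed\ge C^{-1}(N+m)^{-\nu}$, while
$\bar\pi(N)\|\pi_N\|\asymp N^{1-2\nu}$. By \eqref{eq:criterion}, this completion
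is not best at depth $\lfloor\eta N^{2-1/\nu}\rfloor$, for small $\eta>0$ and
large $N$. So the exponent in Theorem~\ref{thm:GIG1}(b) cannot be reduced either.
At $\nu=3/2$, renormalization lowers the required depth from order $N^{4/3}$ to
order $N^{1/2}$.

\section{Concluding words}\label{sec:final}

The first part showed that the RA-CM of any irreducible positive recurrent chain
is a best augmentation from a finite depth on, and that this can be certified
during the computation. For the $GI/G/1$ type, under the assumptions of
Theorem~\ref{thm:GIG1}, it gave explicit rates and a construction that uses
finitely many levels. The second part found the least depth for nondegenerate
chains of $M/G/1$ type with light or smooth power tails.

Some questions remain. We have not determined the constant at $\nu=2$, and in the
degenerate cases we have only upper bounds. The vacation queue of~\cite{BZ} has a
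reducible phase process above level $0$, so it is covered by
Section~\ref{sec:general} but not by (A). Finally, Lemma~\ref{lem:criterion} uses
the fact that every excursion returns to the top level. The least depth for a
given chain with larger downward jumps will need a different argument.

\begin{thebibliography}{99}

\bibitem{AF} D. Aldous and J. A. Fill, \emph{Reversible Markov Chains and Random
Walks on Graphs}, unfinished monograph, 2002.

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, 2003.

\bibitem{BZ} Q. Bu and Y. Q. Zhao, GTH algorithm, censored Markov chains, and
$RG$-factorization in block-form, arXiv:2604.14347, 2026.

\bibitem{CM} G. E. Cho and C. D. Meyer, Markov chain sensitivity measured by mean
first passage times, \emph{Linear Algebra Appl.} 316 (2000), 21--28.

\bibitem{FS} P. Flajolet and R. Sedgewick, \emph{Analytic Combinatorics},
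Cambridge University Press, 2009.

\bibitem{GTH} W. K. Grassmann, M. I. Taksar and D. P. Heyman, Regenerative
analysis and steady state distributions for Markov chains, \emph{Oper. Res.} 33
(1985), 1107--1116.

\bibitem{IG} A. Infanger and P. W. Glynn, A new truncation algorithm for Markov
chain equilibrium distributions with computable error bounds, arXiv:2208.14406.

\bibitem{IGL} A. Infanger, P. W. Glynn and Y. Liu, On convergence of general
truncation-augmentation schemes for approximating stationary distributions of
Markov chains, arXiv:2203.15167.

\bibitem{KSK} J. G. Kemeny, J. L. Snell and A. W. Knapp, \emph{Denumerable Markov
Chains}, 2nd ed., Springer, 1976.

\bibitem{KDMT} T. Kimura, K. Daikoku, H. Masuyama and Y. Takahashi, Light-tailed
asymptotics of stationary tail probability vectors of Markov chains of $M/G/1$
type, \emph{Stoch. Models} 26 (2010), 505--548; revised version,
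arXiv:1110.4457.

\bibitem{KMT} T. Kimura, H. Masuyama and Y. Takahashi, Subexponential asymptotics
of the stationary distributions of $GI/G/1$-type Markov chains, \emph{Stoch.
Models} 29 (2013); arXiv:1410.5554.

\bibitem{KTSB} J. Kuntz, P. Thomas, G.-B. Stan and M. Barahona, Stationary
distributions of continuous-time Markov chains: a review of theory and
truncation-based approximations, \emph{SIAM Rev.} 63 (2021), 3--64.

\bibitem{LZ} Q.-L. Li and Y. Q. Zhao, Light-tailed asymptotics of stationary
probability vectors of Markov chains of $GI/G/1$ type, \emph{Adv. Appl. Probab.}
37 (2005), 1075--1093.

\bibitem{MKK} H. Masuyama, Y. Katsumata and T. Kimura, A subgeometric convergence
formula for finite-level $M/G/1$-type Markov chains: via a
block-decomposition-friendly solution for the Poisson equation of deviation
matrix, arXiv:1809.03179.

\bibitem{Ram} V. Ramaswami, A stable recursion for the steady state vector in
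Markov chains of $M/G/1$ type, \emph{Stoch. Models} 4 (1988), 183--188.

\bibitem{Spitzer} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed.,
Springer, 1976.

\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare, Sharp entrywise perturbation
bounds for Markov chains, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 917--941.

\bibitem{ZLB} Y. Q. Zhao, W. Li and W. J. Braun, Censoring, factorizations, and
spectral analysis for transition matrices with block-repeating entries,
\emph{Methodol. Comput. Appl. Probab.} 5 (2003), 35--58.

\bibitem{ZL} Y. Q. Zhao and D. Liu, The censored Markov chain and the best
augmentation, \emph{J. Appl. Probab.} 33 (1996), 623--629.

\end{thebibliography}
\end{document}
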